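# Adversarial Blocking Bandits with Drifting Durations

Claude

*Autonomous unpublished manuscript*

## Abstract

In the adversarial blocking bandit of Bishop et al. [2020], the rewards obey a path variation budget, but the blocking durations may jump freely between $1$ and $\tilde D$. The learner is then guaranteed only a $1/(1+\tilde D)$ fraction of the optimum. We ask what fraction is attainable when the durations have a budget too. Suppose that their total decrease is at most $v$ times the optimal reward. We show that the answer is a staircase. For every fixed non-integer $v>0$, the best ratio with sublinear approximate regret is
$$\Theta\big((\log\tilde D)^{-\lfloor v\rfloor}\big),$$
and at the integers the same holds up to $\log\log\tilde D$ factors. One randomised algorithm attains every step without knowing either budget or the horizon. We also show that the staircase is specific to randomised play under bandit feedback. For $2\le v\le\tilde D$, the best ratio is $\Theta(1/\log v)$ if durations are seen before each round, $\Theta(1/v)$ if they are all seen after it, and $\Theta(1/\tilde D)$ for deterministic policies.

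## 1 Introduction

In a blocking bandit, a pulled arm becomes unavailable for a number of rounds. An arm may be a server that must finish one task before accepting another, or a crowd worker occupied by a job. Bishop et al. [2020] introduced the version in which an adversary chooses the rewards and the blocking durations, and the learner sees them only for the arms it pulls. They limit how much the rewards change over time, since similar tasks tend to arrive together and workers perform consistently for long stretches. For durations in $\{1,\dots,\tilde D\}$, their algorithms earn a $1/(1+\tilde D)$ fraction of the offline optimum, up to sublinear regret.

The same reasons suggest that the durations should also change slowly. Their guarantee makes no use of this: a service time that creeps once from $1$ to $\tilde D$ is treated like one that jumps in every round. We therefore ask how much of the optimum can be earned when the durations also have a variation budget.

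The answer changes in discrete steps. The danger for the learner is a long pull that keeps an arm blocked through many short pulls of the optimal schedule. Each unit of variation per optimal pull buys the adversary one stretch of such dangerous rounds before that pull. To avoid a stretch, the learner must guess its distance to within a constant factor, and there are about $\log\tilde D$ possible guesses. We prove that these guesses are both sufficient and necessary.

### 1.1 Main Contributions

Let $B_T$ be the path variation of the rewards, $V_T$ the total decrease of the durations, and $r(\pi^*)$ the optimal reward.

1. We bound the loss of `Greedy-BAA`, the greedy algorithm of Bishop et al., independently of $\tilde D$. Its reward is at least $(r(\pi^*)-B_T-V_T)/2$ (Theorem 1).

2. We design a bandit algorithm, `Wave-Greedy`, that remains effective when $V_T$ exceeds the optimum. If $V_T\le v\,r(\pi^*)$, it has ratio $\Omega((\log\tilde D)^{-\lfloor v\rfloor})$ and approximate regret at most $K(B_T+1)$, where $K$ is the number of arms (Theorem 2).

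3. We prove that the exponent $\lfloor v\rfloor$ is optimal for every $v$, even for one arm with constant reward (Theorems 3 and 4). This characterisation is our main result.

4. We determine the order of the best ratio for deterministic policies and for two stronger kinds of feedback (Claims 1–3). One is the full information model that Bishop et al. set aside. We also show that a bound on the change per round cannot replace the budget (Claim 4).

### 1.2 Related Work

**Blocking bandits.** Basu et al. [2019] introduced the stochastic model with fixed durations, and Atsidakou et al. [2021] allow stochastic durations. The closest work is that of Bishop et al. [2020], whose reward budget follows Besbes et al. [2014]. Cesa-Bianchi et al. [2026] study arbitrary rewards with a fixed blocking time. They rule out ratios above $1/K$ against the dynamic optimum and obtain the rate $T^{2/3}$ against periodic policies. We know of no earlier analysis of a variation budget on the durations.

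**Interval scheduling and reusable resources.** Logarithmic ratios are familiar when a job's length is visible before it is accepted [Lipton and Tomkins, 1994]. Chen et al. [2026] obtain such ratios for reusable capacity with non-stationary rewards. Cheng [2026] obtains $1-1/e$ for matching when units return according to a common first-in, first-out calendar. In our setting, lengths are hidden and a later pull can return earlier. Chawla et al. [2017] use random restarts to handle hidden lengths, but compete with a given set of online mechanisms.

**Techniques.** Our charging lemma adapts the proof of Theorem 2 of Bishop et al. Guessing a scale at random is the classify-and-select method of Awerbuch et al. [1994]. We apply it to the distances of unseen dangerous rounds. Periodic sets with random offsets appear in Papadigenopoulos and Caramanis [2021]. Lemma 1 uses two classical ideas: counting variation by level crossings, and the covering argument for the one-sided maximal inequality. The lower bound nests a standard equal-revenue distribution.

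## 2 Preliminaries

**Model.** There are $K$ arms and $T$ rounds. An oblivious adversary fixes rewards $X_t^k\in[0,1]$ and durations $D_t^k\in\{1,\dots,\tilde D\}$, where $\tilde D\ge2$. In each round the learner pulls at most one available arm. Pulling arm $k$ in round $t$ earns $X_t^k$, and the arm is next available at its *return time*
$$R_t^k=t+D_t^k.$$
We write $r(\pi)$ for the total reward of a policy $\pi$, and $\pi^*$ for an optimal offline schedule. Logarithms are to base $2$.

**Variation budgets.** With sums over all arms $k$ and rounds $t<T$, let
$$B_T=\sum_{k,t}|X_{t+1}^k-X_t^k|,\qquad V_T=\sum_{k,t}(D_t^k-D_{t+1}^k)^+,\qquad W_T=\sum_{k,t}(R_t^k-R_{t+1}^k)^+.$$
Counting only decreases in $V_T$ is a normalisation, since the two-sided variation of the durations is within $K\tilde D$ of $2V_T$. We have $W_T\le V_T$, because $R_t^k-R_{t+1}^k=D_t^k-D_{t+1}^k-1$.

**Feedback.** In the *online* model, also called online MAXREWARD, the current rewards and durations of all arms are shown before the learner acts. In the *full information* model they are shown afterwards. In the *bandit* model, only the reward and duration of a pulled arm are shown, after the pull.

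**Approximate regret.** As in Bishop et al., the $\alpha$-regret of $\pi$ is $\alpha\,r(\pi^*)-\mathbb E[r(\pi)]$. Call $\alpha$ *attainable* if, for every $K$ and every sequence $b_T=o(T)$, some policy has $\alpha$-regret at most $o(T)$ uniformly over instances with
$$B_T\le b_T\qquad\text{and}\qquad V_T\le v\,r(\pi^*).$$
Let $\alpha^*(v,\tilde D)$ be the supremum of the attainable ratios in the bandit model. Define $\alpha^*_{\rm on}$ and $\alpha^*_{\rm full}$ in the same way for the other two models.

**Traps.** Let $U$ be the set of rounds in which $\pi^*$ pulls an arm. For $u\in U$, let $k_u$ be that arm and $x_u$ its reward. A round $s<u$ is a *trap* for $u$ if
$$R_s^{k_u}>R_u^{k_u}.$$
The traps for $u$ split into maximal intervals of consecutive rounds, called *runs*. Let $c(u)$ be the number of runs. A run has the form $\{u-a,\dots,u-b\}$ with $1\le b\le a<\tilde D$. It is *$M$-wide* if $a>Mb$.

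## 3 Traps and the Online MAXREWARD Problem

We first show that the budget limits both the number and the width of the runs. All proofs are in the appendices.

**Lemma 1.** *(i) We have $\sum_{u\in U}c(u)\le W_T$. (ii) For every $M\ge1$, at most $V_T/M$ rounds $u\in U$ have an $M$-wide run.*

`Greedy-BAA` always pulls the available arm with the highest current reward. Part (i) bounds the number of optimal pulls that it can lose to traps.

**Theorem 1.** *The schedule $\pi^+$ of `Greedy-BAA` satisfies*
$$r(\pi^*)\le2r(\pi^+)+B_T+W_T.$$

**Comparison to the result of Bishop et al. [2020].** Their Theorem 2 reads $r(\pi^*)\le(1+\rho)r(\pi^+)+\rho B_T$, where $\rho$ is the largest ratio between two durations of the same arm. The two bounds agree when each arm has a fixed duration. Theorem 1 keeps the factor $2$ for every $\rho$, at the additive cost $W_T$. It becomes vacuous when $W_T\ge r(\pi^*)$, and Claim 1 shows that going further requires randomisation.

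## 4 The Adversarial Blocking Bandit Problem

### 4.1 An Algorithm for Every Budget

Our algorithm has two parts. A *gate* $A^k$ is a set of rounds in which arm $k$ may be pulled. An arm is *open* in round $t$ if it is available and $t\in A^k$. Algorithm 1 learns the rewards while respecting given gates.

---
**Algorithm 1:** `Gated-Greedy`

**Input:** gates $A^1,\dots,A^K$.

1. Set $\hat X^k=1$ for every arm $k$.
2. In each round, toss a fair coin.
   - On heads, pull an open arm with the largest $\hat X^k$, if any arm is open.
   - On tails, draw one of the $K$ arms uniformly and pull it if it is open.
3. After each pull of an arm $k$, set $\hat X^k$ to the observed reward.

---

Algorithm 2 chooses the gate as the intersection of $m$ random square waves. Each wave is a guess at the distance of one run. Let $\Lambda=\lceil\log\tilde D\rceil$.

---
**Algorithm 2:** `Wave-Greedy`

**Input:** integers $m\ge0$ and $M\ge1$.

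1. Independently for $i=1,\dots,m$, draw $j_i$ uniformly from $\{0,\dots,\Lambda-1\}$. Set $P_i=(2M+1)2^{j_i}$ and draw $\phi_i$ uniformly from $\{0,\dots,P_i-1\}$.
2. Let $A=\{t:\ (t+\phi_i)\bmod P_i<2^{j_i}\text{ for all }i\}$.
3. Run `Gated-Greedy` with $A^k=A$ for every arm.

---

**Theorem 2.** *On every instance, the policy $\pi$ of `Wave-Greedy` satisfies*
$$\mathbb E[r(\pi)]\ \ge\ \frac{1}{3\,((2M+1)\Lambda)^m}\left(r(\pi^*)-\frac{V_T}{m+1}-\frac{V_T}{M}\right)-K(B_T+1).$$

The algorithm uses neither $B_T$ nor $T$, and the term $K(B_T+1)$ does not involve $\tilde D$. For comparison, `RGA` of Bishop et al. uses $B_T$ and has regret $\mathcal O(\sqrt{T(2\tilde D+K)B_T})$ at ratio $1/(1+\tilde D)$, with no assumption on $V_T$.

**Unknown duration budget.** Draw $m\ge0$ with probability $2^{-m-1}$ and, independently, $M\ge1$ with probability $1/(M(M+1))$. Since rewards are non-negative, Theorem 2 then holds for all pairs $(m,M)$ at once, with the ratio multiplied by the probability of the pair. For each fixed $v$ this costs a constant factor.

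### 4.2 A Matching Lower Bound

`Wave-Greedy` fixes its gate in advance, so one might hope to improve it by learning from observed durations. The next theorem shows that this cannot improve the exponent.

**Theorem 3.** *Let $m\ge1$ and $n\ge q\ge2$ be integers with $2^{(m+1)(n+q)}\le\tilde D\le T$. There is a distribution over instances with one arm and all rewards equal to $1$ such that:*

*(a) every instance has $V_T\le mT$ and $r(\pi^*)\ge(1-2m2^{-q})T$, and all its return times are at most $T+1$;*

*(b) every bandit policy has $\mathbb E[r(\pi)]\le\big((q/n)^m+2^{-n}\big)T$.*

Together, Theorems 2 and 3 give our main result.

**Theorem 4.** *Fix $v>0$ and let $\tilde D\to\infty$. If $v$ is not an integer, then*
$$\alpha^*(v,\tilde D)=\Theta\big((\log\tilde D)^{-\lfloor v\rfloor}\big).$$
*If $v$ is an integer, then*
$$\Omega\big((\log\tilde D)^{-v}\big)\ \le\ \alpha^*(v,\tilde D)\ \le\ \mathcal O\big((\log\log\tilde D/\log\tilde D)^{v}\big).$$
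*The implied constants depend only on $v$.*

## 5 Discussions

In this section we examine which features of the model produce the staircase. All implied constants below are absolute.

**Deterministic policies.** Once $v\ge1$, no deterministic policy improves substantially on the ratio $1/(1+\tilde D)$ of Bishop et al.

**Claim 1.** *For $v\ge1$, no $\alpha>1/(\tilde D-1)$ is attainable by deterministic policies, even in the online model.*

**Stronger feedback.** If the learner sees durations without pulling, the dependence on $\tilde D$ disappears. The online case follows from classify-and-select, and we include it for comparison.

**Claim 2.** *For $2\le v\le\tilde D$, we have $\alpha^*_{\rm on}(v,\tilde D)=\Theta(1/\log v)$.*

**Claim 3.** *For $2\le v\le\tilde D$, we have $\alpha^*_{\rm full}(v,\tilde D)=\Theta(1/v)$.*

Thus, for fixed $v\ge2$, the gap between bandit feedback and full information is unbounded as $\tilde D$ grows, even for a single arm.

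**Bounded change per round.** One could instead require $|D_{t+1}^k-D_t^k|\le L$ for all $k$ and $t$. If $L=1$, there are no traps. Theorem 1 then gives ratio $1/2$ in the online model, and Lemma 3 in Appendix B gives $1/3$ in the bandit model. Already at $L=2$ the loss is polynomial.

**Claim 4.** *If the only restriction on the durations is $|D_{t+1}^k-D_t^k|\le2$, then sublinear $\alpha$-regret in the bandit model requires $\alpha=\mathcal O\big(\sqrt{\log\tilde D/\tilde D}\big)$.*

**Open questions.** We have not determined the power of $\log\log\tilde D$ at integer $v$. The exact order of the best ratio under a per-round bound $L\ge2$ also remains open.

## Broader Impact

This work is theoretical. Its guarantees hold in expectation over a random choice of idle periods, so an individual run can earn much less.

## A Proofs for Results from Section 3

*Proof of Lemma 1.* Both statements add over arms, so we fix an arm and omit its index. Two optimal pulls $u<u'$ of this arm satisfy $R_u\le u'<R_{u'}$. Hence their return times are distinct, and no optimal pull is a trap for another.

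(i) If a run of $u$ ends in round $s$, then $R_{s+1}\le R_u<R_s$. This also holds when $s+1=u$. For a given $s$, at most $(R_s-R_{s+1})^+$ optimal pulls satisfy these inequalities. Summing over $s$ proves the bound.

(ii) Suppose that $u$ has a run $\{u-a,\dots,u-b\}$ with $a>Mb$, and let $J(u)=\{u-a,\dots,u\}$. Since $R_{u-a}>R_u$, we have
$$D_{u-a}-D_u>a>Mb.$$
The run contains no optimal pull of this arm, so $J(u)$ contains at most $b$ of them. Their number is therefore at most $1/M$ times the total decrease of $D$ within $J(u)$.

Take the latest $u$ with an $M$-wide run, then the latest such pull before $J(u)$, and so on. The selected windows are disjoint and contain every pull that has an $M$-wide run. Summing over the windows proves the bound. $\square$

We state the charging argument in a form that also serves the later proofs. Fix gates $A^1,\dots,A^K$ and a subset $U'\subseteq U$. Give each $u\in U'$ an integer *deadline* $z_u>u$, such that the intervals $[u,z_u)$ belonging to the same arm are disjoint. Call $u\in U'$ *safe* if

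- $u\in A^{k_u}$, and
- no round $s<u$ in $A^{k_u}$ has $R_s^{k_u}>z_u$.

The *default* choice is $U'=U$ and $z_u=R_u^{k_u}$. In that case, $u$ is safe exactly when its gate contains $u$ and none of its traps.

**Lemma 2.** *Consider any run of a policy $\pi$ that respects the gates. The sum of $x_u$ over the safe $u$ at which arm $k_u$ is blocked for $\pi$ is at most $r(\pi)+B_T$.*

*Proof.* Take such a $u$, let $k=k_u$, and let $s<u$ be the pull of $\pi$ that blocks $k$. Then $s\in A^k$, so $u<R_s^k\le z_u$. Thus $R_s^k-1\in[u,z_u)$, and by disjointness the map $u\mapsto s$ is injective. Moreover,
$$x_u\le X_s^k+\sum_{t=s}^{u-1}|X_{t+1}^k-X_t^k|.$$
The range of this sum lies in $[s,R_s^k)$, and these intervals are disjoint for different pulls of $k$ by $\pi$. Summing over $u$ gives the result. $\square$

*Proof of Theorem 1.* Let every gate contain all rounds, and use the default deadlines. By Lemma 1(i), at most $W_T$ optimal pulls are unsafe, and each has reward at most $1$.

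If $u$ is safe and $k_u$ is available, then `Greedy-BAA` earns at least $x_u$ in round $u$. These pulls contribute at most $r(\pi^+)$. By Lemma 2, the other safe pulls contribute at most $r(\pi^+)+B_T$. $\square$

## B Proofs for Theorems from Section 4

Write $S(\pi)=\mathbb E[r(\pi)]+K(B_T+1)$.

**Lemma 3.** *Let $\pi$ be `Gated-Greedy`, run with possibly random gates that are independent of its own random choices. For any fixed $U'$ and deadlines as above,*
$$\sum_{u\in U'}x_u\Pr[u\text{ is safe}]\le3S(\pi).$$

*Proof.* By conditioning, we may assume that the gates are fixed. Let $\hat X_t^k$ be the estimate at the start of round $t$. Let $G$ be the random set of safe $u$ at which $k_u$ is available, and hence open. By Lemma 2,
$$\sum_{u\text{ safe}}x_u\le r(\pi)+B_T+\sum_{u\in G}\hat X_u^{k_u}+\sum_{u\in G}(x_u-\hat X_u^{k_u})^+.\tag{1}$$

Membership of $u$ in $G$ is decided before the coin of round $u$ is tossed. On heads, the policy pulls an arm whose estimate is at least $\hat X_u^{k_u}$. At the successive pulls of one arm, the estimates are $1$ followed by the rewards of its previous pulls. So the estimates of all pulled arms sum to at most $r(\pi)+K$. It follows that
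$$\mathbb E\sum_{u\in G}\hat X_u^{k_u}\le2\big(\mathbb E[r(\pi)]+K\big).\tag{2}$$

Now consider a term of the last sum in (1), with $k=k_u$. It is zero if $k$ has not yet been pulled. Otherwise it is at most $\sum_{t=s}^{u-1}|X_{t+1}^k-X_t^k|$, where $s$ is the last pull of $k$ before $u$.

A given increment $|X_{t+1}^k-X_t^k|$ is thus counted only in rounds $u>t$ in which $k$ is open, up to and including the first pull of $k$ after $t$. An open arm is pulled with conditional probability at least $1/(2K)$. The expected number of such rounds is therefore at most $2K$, and the last sum in (1) has expectation at most $2KB_T$.

With (2), the right side of (1) has expectation at most $3\mathbb E[r(\pi)]+(2K+1)B_T+2K\le3S(\pi)$. $\square$

*Proof of Theorem 2.* Use the default deadlines. By Lemma 1, all but at most $V_T/(m+1)+V_T/M$ optimal pulls have at most $m$ runs, none of them $M$-wide. Fix such a pull $u$, and write its $i$th run as $\{u-a_i,\dots,u-b_i\}$.

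Consider the event that $u\in A$ and that $j_i=\lfloor\log b_i\rfloor$ for every $i\le c(u)$. These values are at most $\Lambda-1$, since $b_i<\tilde D$. Given the scales, each wave contains $u$ independently with probability $1/(2M+1)$. The event therefore has probability at least
$$p=((2M+1)\Lambda)^{-m}.$$

On this event, let $u-d$ be a round of the $i$th run. Then
$$2^{j_i}\le b_i\le d\le Mb_i<2M\,2^{j_i}=P_i-2^{j_i}.$$
The residue of $u+\phi_i$ modulo $P_i$ lies in $[0,2^{j_i})$. Hence the residue of $u-d+\phi_i$ lies in $[2^{j_i},P_i)$, and $u-d\notin A$. So $u$ is safe with probability at least $p$.

Each discarded pull has reward at most $1$, and Lemma 3 gives
$$p\left(r(\pi^*)-\frac{V_T}{m+1}-\frac{V_T}{M}\right)\le3S(\pi).\qquad\square$$

*Proof of Theorem 3.* Let $\delta=2^{-q}$ and $h_i=2^{i(n+q)}$.

**Construction.** We define a random procedure $\mathrm{Fill}_i$ that assigns durations to an interval $I$ of length $\ell\ge h_{i+1}/2$. The procedure $\mathrm{Fill}_0$ sets every duration to $1$.

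For $i\ge1$, work through $I$ from left to right. While at least $\delta h_{i+1}/2$ rounds remain, cut off a *block* of independent random length $H$, where
$$\Pr[H=h_i2^j]=\frac{2^{-j}}{Z}\quad(j=0,\dots,n-1),\qquad Z=\sum_{j<n}2^{-j}.$$
The block fits, since $H\le h_i2^{n-1}=\delta h_{i+1}/2$. Assign durations as follows.

- The first $\delta H$ rounds of a block form its *fence*. A pull in the fence returns in the first round after the block.
- The other $(1-\delta)H\ge h_i/2$ rounds form its *interior*. Fill them with an independent copy of $\mathrm{Fill}_{i-1}$.
- The rounds of $I$ after the last block form the *remainder*. A pull there returns in the first round after $I$.

By induction, every pull in $I$ returns no later than the first round after $I$. Our instance is $\mathrm{Fill}_m$ on $\{1,\dots,T\}$. This is well defined because $T\ge\tilde D\ge h_{m+1}$, and all durations are at most $\tilde D$.

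**Part (a).** The remainder has length at most $\delta\ell$, so the interiors cover at least $(1-\delta)^2\ell$ rounds of $I$. Hence at least $(1-\delta)^{2m}T\ge(1-2m\delta)T$ rounds have duration $1$. An offline schedule can pull in all of them.

Set $D_0=1$. Since $D_T\ge1$, the total decrease of $D_0,\dots,D_T$ is at most its total increase. An increase occurs only on entering a fence or a remainder, and is at most the length of that block or remainder. At each of the $m$ levels, the blocks and remainders are disjoint. Thus $V_T\le mT$.

**Part (b).** Let $g_i$ be the supremum of $\mathbb E[\text{number of pulls}]/\ell$ on $\mathrm{Fill}_i$, over all $\ell\ge h_{i+1}/2$ and all bandit policies, which may know $\ell$. Then $g_0=1$. We show that
$$g_i\le\frac qn\,g_{i-1}+\frac2{h_i}.\tag{3}$$

Condition on the policy's random seed and on the lengths and contents of all earlier blocks. These determine whether another block is cut off and where it starts. The arm is available at its start. The policy receives no feedback until it pulls, so the offset $y\in\{0,1,\dots,\infty\}$ of its next pull is already determined. In particular, $y$ does not depend on the length $H$ of the new block. There are three cases.

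- If $y\ge H$, the policy makes no pull in the block.
- If $y<\delta H$, it pulls once, in the fence, and is blocked for the rest of the block.
- Otherwise $y<H\le2^qy$. Condition also on $H$. The interior is a fresh copy of $\mathrm{Fill}_{i-1}$, and the learner's play in it is a bandit policy for that copy. It makes at most $g_{i-1}H$ pulls in expectation.

The third case holds for at most $q$ of the $n$ possible values of $H$. Each value contributes the same amount, $h_i/Z$, to $\mathbb E[H]$. The conditional expected number of pulls in the block is therefore at most
$$1+\frac qn\,g_{i-1}\,\mathbb E[H].$$

Now sum over the blocks and take expectations. There are at most $\ell/h_i$ blocks, and their lengths sum to at most $\ell$. The remainder allows at most $1\le\ell/h_i$ further pull. This proves (3).

Finally, since $n\ge q\ge2$, iterating (3) gives
$$g_m\le(q/n)^m+\sum_{i\ge1}\frac2{h_i}\le(q/n)^m+2^{-n}.\qquad\square$$

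*Proof of Theorem 4.* Let $m=\lfloor v\rfloor$, $\eta=1-v/(m+1)>0$ and $M=\lceil2v/\eta\rceil$. If $V_T\le v\,r(\pi^*)$, the bracket in Theorem 2 is at least $\eta\,r(\pi^*)/2$. So the $\alpha$-regret is at most $K(B_T+1)$ for
$$\alpha=\frac{\eta}{6\,((2M+1)\Lambda)^m}.$$
This proves both lower bounds on $\alpha^*$.

For $m=0$ the upper bound is $\alpha^*\le1$. For $m\ge1$ we apply Theorem 3 with $n=\lfloor\log\tilde D/(m+1)\rfloor-q$ and one of two choices of $q$. In both cases, $n\ge q\ge2$ and $n=\Theta(\log\tilde D)$ for large $\tilde D$.

If $v>m$, fix $q\ge2$ with $1-2m2^{-q}\ge m/v$. Every instance then has $r(\pi^*)\ge mT/v$, and so $V_T\le v\,r(\pi^*)$. By part (b),
$$\alpha^*\le\frac vm\big((q/n)^m+2^{-n}\big)=\mathcal O\big((\log\tilde D)^{-m}\big).$$

If $v=m$, take $q=\lceil m\log\log\tilde D\rceil$ and append $\lceil2m2^{-q}T\rceil$ rounds of duration and reward $1$. This adds no variation, because $D_T=1$. It raises the optimum to at least $T$, so the total decrease is at most $v\,r(\pi^*)$. The learner gains at most one unit per added round. Hence
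$$\alpha^*\le(q/n)^m+2^{-n}+2m2^{-q}=\mathcal O\big((\log\log\tilde D/\log\tilde D)^m\big).\qquad\square$$

## C Proofs of Claims 1–4

All hard instances in this appendix have one arm and reward $1$ in every round.

*Proof of Claim 1.* Build the instance by simulating the policy. After each pull in a round $t\le T-\tilde D+1$, give the next $\tilde D-1$ rounds duration $1$. Give all other rounds duration $\tilde D$. Every pull of the policy then has duration $\tilde D$.

If there are $N$ pulls in rounds $t\le T-\tilde D+1$, then $r(\pi)\le N+1$ and $V_T=N(\tilde D-1)\le r(\pi^*)$. The $\alpha$-regret is thus at least
$$\Big(\alpha-\frac1{\tilde D-1}\Big)r(\pi^*)-1.$$
Since $r(\pi^*)\ge T/\tilde D$, this is linear in $T$ when $\alpha>1/(\tilde D-1)$. $\square$

Claims 2 and 3 share one estimate. Fix an integer $\ell\ge1$. Call an optimal pull *long* if its duration is at least $\ell$, and *short* otherwise. Let $\pi_{\rm all}$ be `Gated-Greedy` with every round in every gate. Then
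$$\sum_{u\text{ long}}x_u\le6S(\pi_{\rm all})+V_T/\ell.\tag{4}$$

To prove (4), give each long pull the deadline $z_u=R_u+\ell$, omitting the arm index. Split the long pulls of each arm alternately into two families. Within a family the intervals $[u,z_u)$ of one arm are disjoint, so Lemma 3 bounds the reward of its safe pulls by $3S(\pi_{\rm all})$.

If $u$ is unsafe, then $R_s>R_u+\ell$ for some $s<u$. For each of the $\ell$ integers $y\in[R_u,R_u+\ell)$, some round $t$ then has $R_t>y\ge R_{t+1}$. These ranges of $y$ are disjoint for different long pulls of an arm. Hence at most $W_T/\ell\le V_T/\ell$ long pulls are unsafe, which proves (4).

*Proof of Claim 2.* **Algorithm.** Let $\ell$ be the power of two in $[2v,4v)$. For $0\le j<\log\ell$, let $\pi_j$ be `Gated-Greedy` with gates $A^k=\{t:D_t^k<2^{j+1}\}$.

Give each optimal pull with duration in $[2^j,2^{j+1})$ the deadline $u+2^{j+1}$, and split these pulls alternately as above. The intervals within a family are again disjoint, and all these pulls are safe for $\pi_j$. Their total reward is therefore at most $6S(\pi_j)$. Adding (4) and using $V_T/\ell\le r(\pi^*)/2$, we find that a uniform mixture $\pi$ of the $1+\log\ell$ policies has
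$$S(\pi)\ge\frac{r(\pi^*)}{12(1+\log\ell)}.$$

**Hard instance.** We may assume $v\ge4$. Let $h=\lfloor\log v\rfloor-2$ and $N=2^{h+1}-1\le v/2$. A *node* of height $i$ occupies $2^{i+1}-1$ rounds, and its first round has duration $2^{i+1}-1$. A node of height $0$ is a leaf. A node of height $i\ge1$ is a leaf with probability $1/2$, in which case its other rounds have duration $N$. Otherwise those rounds form two independent nodes of height $i-1$. The instance is a concatenation of independent nodes of height $h$, called roots.

A root contains $1+h/2$ leaves in expectation, and an offline schedule can pull at the start of every leaf. Durations decrease only on entering a node, and there are at most twice as many nodes as leaves. So $V_T\le2N\,r(\pi^*)\le v\,r(\pi^*)$.

Within any node, a policy pulls at no more than one node start in expectation. Indeed, pulling in the first round gives exactly one, and declining gives at most $\frac12\cdot2$ by induction. All other pulls have duration $N$, so there is at most one of them per root. Hence $\alpha^*_{\rm on}\le2/(1+h/2)=4/\lfloor\log v\rfloor$. $\square$

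*Proof of Claim 3.* **Algorithm.** Let $\ell=\lceil5v\rceil$. Call a round $t\ge2$ a *candidate* for arm $k$ if $D_{t-1}^k\le2\ell$. Under full information, this is known before round $t$. Let $\pi_{\rm thin}$ be `Gated-Greedy` where each candidate enters its gate independently with probability $1/(16\ell)$. Use the default deadlines.

If a short pull $u\ge2$ is not a candidate, the duration of its arm falls by more than $\ell$ on entering round $u$. So at most $1+V_T/\ell$ short pulls are not candidates.

Next we count the candidates that are traps for a short pull $u$. At most $4\ell$ of them have duration at most $4\ell$. Call a candidate $s$ with $D_s>4\ell$ a *spike*. A spike is a trap for fewer than $D_s$ pulls. If it is a trap for some short pull, the duration later falls to at most $2\ell$. This is a decrease of at least $D_s/2$, and it is completed before the next spike of that arm. There are thus at most $2V_T$ pairs of a short pull and a spike that is a trap for it. So at most $V_T/(2\ell)$ short pulls have more than $4\ell$ such spikes.

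Every remaining short pull is a candidate with at most $8\ell$ candidate traps. It is safe with probability at least $\frac1{16\ell}\cdot\frac12$. Lemma 3 and (4) now give
$$r(\pi^*)\le1+\frac{5V_T}{2\ell}+6S(\pi_{\rm all})+96\ell\,S(\pi_{\rm thin}).$$
The second term is at most $r(\pi^*)/2$, so an equal mixture of the two policies has ratio $\Omega(1/v)$.

**Hard instance.** Let $N=\lfloor v\rfloor$, and draw each duration independently and uniformly from $\{1,N\}$. Each decrease has size $N-1$ and leads to a round of duration $1$. Hence $V_T\le v\,r(\pi^*)$, and $\mathbb E[r(\pi^*)]\ge T/2$.

The decision to pull is independent of the current duration, whose mean is $(N+1)/2$. The durations of all pulls sum to at most $T+N$. Thus $\mathbb E[r(\pi)]\le2(T+N)/(N+1)$, and $\alpha^*_{\rm full}\le4/v$. $\square$

*Proof of Claim 4.* Let $\ell=\lceil\sqrt{\tilde D\log\tilde D}\rceil\le\tilde D$, and divide time into blocks of $4\tilde D$ rounds. In each block, draw an offset $Y$ independently and uniformly from $\{\tilde D,\dots,2\tilde D-1\}$. Call $\{Y,\dots,Y+\ell-1\}$ the *valley*. A round at distance $d$ from the valley has duration $\min\{\tilde D,1+2d\}$. Durations change by at most $2$ per round, and the optimum earns at least $\ell$ per block.

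Condition on the policy's seed and on the earlier blocks. If every pull in the current block had duration $\tilde D$, the policy would pull at no more than four offsets, which do not depend on $Y$. Its first pull of smaller duration must occur at one of these offsets.

Such a pull at distance $d\ge1$ before the valley returns at offset $Y+d+1$. So the policy can pull in the valley only if one of the four offsets lies in $(Y-\ell,Y+\ell)$. This has probability at most $8\ell/\tilde D$.

Outside the valley, the policy makes at most four pulls of duration $\tilde D$ and at most one shorter pull before the valley. After the valley, each shorter pull at least triples the distance to it, so there are at most $1+\log\tilde D$ of these. The expected reward per block is therefore at most
$$6+\log\tilde D+8\ell^2/\tilde D=\mathcal O(\log\tilde D).$$
Dividing by $\ell$ proves the claim. $\square$
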